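# Tight Limits on the Stability of Diversity-Aware Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Inserting one passage into a corpus changes at most one result of top-$k$ retrieval. We determine how much of this stability can be kept by any rule that approximately solves the diversity-aware quadratic program of Lu and Sidiropoulos (2026). We scale the optimality gap so that it is at most $1$ for top-$k$ retrieval and at most $4/k$ for the integral local maximizers that their algorithm seeks. Consider pools of up to $n\ge 3k$ passages in dimension $d\ge3$, and let $4/k\le\varepsilon\le1$. Among randomized rules with expected gap at most $\varepsilon$, the optimal worst-case expected number of results replaced per insertion or deletion is
$$\Theta\Big(\sqrt{\min\{d,\ \ln(n/k),\ 1/\varepsilon\}/\varepsilon}\Big).$$
Deterministic rules do much worse. For small $\varepsilon\ge4/k$ and sufficiently large $n$ and $d$, they must replace $\Omega(k^{1-O(\varepsilon)})$ results. If a deterministic rule sees only inner products and returns integral local maximizers at the recommended penalty $\lambda=2$, then a pool of $5k+2$ passages already forces $k/4$ replacements.

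## 1 Introduction

Retrieval-Augmented Generation (RAG) answers a query from $k$ passages of a corpus that changes over time and may be open to untrusted contributors. Top-$k$ retrieval behaves predictably in this setting, since $m$ new passages displace at most $m$ retrieved ones. Certified defenses against corpus poisoning rely on this property (Xiang et al., 2024). Diversity-aware retrieval puts it at risk, because the value of each passage now depends on the others selected.

The usual diversity-aware methods are greedy (Carbonell and Goldstein, 1998; Chen et al., 2018). Lu and Sidiropoulos (2026) instead optimize a cardinality-constrained binary quadratic program (CCBQP). They show that a non-convex relaxation is tight and that its local maximizers are integral when no two embeddings are antipodal. Their Frank–Wolfe algorithm lands exactly on such a maximizer once it is close enough, so no rounding is needed.

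It is natural to ask whether these guarantees can be strengthened to include the stability of top-$k$ retrieval. One could try a different initialization, a larger penalty, or another algorithm altogether. In this paper, we determine up to absolute constants the best stability available at each accuracy between their guarantee and that of top-$k$ retrieval. We also show that attaining it requires randomness in general.

The paper makes three contributions.

- **Lower Bound:** Every rule with expected gap at most $\varepsilon\in[4/k,1]$ must replace $\Omega(\sqrt{D/\varepsilon})$ passages in expectation after some single edit. Here $D=\min\{d,\ln(n/k),1/\varepsilon\}$, $d\ge3$ and $n\ge3k$. The bound holds for every trade-off parameter $\theta<1$ and regardless of running time.

- **Matching Algorithm:** A convex relaxation followed by randomized rounding attains this bound in all three regimes of $D$.

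- **Limits of Determinism:** On explicit pools of size and dimension $O(k)$, deterministic inner-product rules that return integral stationary points at $\lambda=2$ need $k/4$ replacements. At that size, $O(\sqrt k)$ suffice for expected gap $4/k$. On sufficiently large pools in sufficiently high dimension, every deterministic rule with small gap $\varepsilon\ge4/k$ needs $\Omega(k^{1-O(\varepsilon)})$ replacements, while randomized rules need only $O(1/\varepsilon)$.

## 2 Problem Formulation

Fix a budget $k$, a unit query $q\in\mathbb R^d$, and $\theta\in[0,1)$. A *passage* has an integer identifier $i$ and a unit embedding $e_i\in\mathbb R^d$. A *pool* $P$ consists of between $k$ and $n$ passages with distinct identifiers. Let $E$ be the matrix whose rows are the embeddings in order of identifier, and let $c=Eq$. The relaxation of Lu and Sidiropoulos (2026) is
$$\max_{x\in\Delta_P} f(x)=\theta(k-1)c^{\mathsf T}x+(1-\theta)\,x^{\mathsf T}(\lambda I-EE^{\mathsf T})x,\tag{1}$$
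where $\Delta_P=\{x\in[0,1]^P:\mathbf 1^{\mathsf T}x=k\}$. They recommend $\lambda=2$. CCBQP is the restriction of (1) to binary $x$, which we identify with $k$-subsets of $P$.

Put $v_S=\sum_{i\in S}e_i$ and $t=\frac{\theta(k-1)}{2(1-\theta)}q$, and let $S^*$ be an optimal subset. We define the scaled optimality gap by
$$\operatorname{loss}(S)=\frac{f(S^*)-f(S)}{(1-\theta)k^2}=\frac{\|v_S-t\|^2-\|v_{S^*}-t\|^2}{k^2}.\tag{2}$$
The second expression follows by completing the square, and it does not involve $\lambda$. Top-$k$ retrieval has loss at most $1$, because it maximizes $c^{\mathsf T}x$ and $0\le\|v_S\|^2\le k^2$.

A point $x$ is *stationary* if $\nabla f(x)^{\mathsf T}(y-x)\le0$ for all $y\in\Delta_P$. Every local maximizer is stationary.

**Proposition 2.1.** *For $\lambda\ge0$, every integral stationary point of (1) has loss at most $2\lambda/k$. For $\lambda=2$ and fixed $\theta\in(0,1)$, there are pools with an integral local maximizer of loss $(4-o(1))/k$ as $k\to\infty$.*

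*Proof.* See Appendix A.

We therefore study losses between $4/k$ and $1$. A *rule* $R$ assigns to each pool a probability distribution on its $k$-subsets. It is *$\varepsilon$-accurate* if its expected loss is at most $\varepsilon$ on every pool. We compare outputs by the earth mover's distance
$$W(R(P),R(P'))=\min\ \mathbb E\,|S\setminus S'|,$$
where the minimum is over couplings of $S\sim R(P)$ and $S'\sim R(P')$. This is a metric, since $|S\setminus S'|=|S\triangle S'|/2$.

The *sensitivity* of $R$ is the supremum of this distance over pools that differ by inserting or deleting one passage. This is the worst-case form of the notion of Varma and Yoshida (2021). It never exceeds $k$, and it is at most $1$ for top-$k$ retrieval.

**Theorem 2.2 (Lower Bound for All Rules).** *Let $\varepsilon\ge4/k$, and let $r$ be an integer with $1\le r\le1/(1600\varepsilon)$. Suppose that $d\ge r+2$ and $n\ge(2^r+1)k$. For every $\varepsilon$-accurate rule, there is a pool in which inserting at most $10k\sqrt{\varepsilon/r}$ passages moves the output by at least $k/4$ in the distance $W$. In particular, the sensitivity is at least $\frac1{40}\sqrt{r/\varepsilon}$.*

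*Proof.* See Appendix B.

The construction uses a small group of passages that an accurate rule must mostly select. They shift the sum $v_S$, and the other selected passages have to compensate in $r$ separate coordinates. Changing even one coordinate of a selected passage means replacing that passage, which produces the factor $\sqrt r$.

For large $k$, Theorem 2.2 with $r=1$ shows that $O(\sqrt k)$ inserted passages can displace a quarter of the output of any rule that returns integral local maximizers at $\lambda=2$. Raising the penalty helps only slowly. By Proposition 2.1, such a rule can have constant sensitivity only if $\lambda=\Omega(k)$.

## 3 Optimization Algorithm

To match the lower bound, we drop the penalty and work with the convex function
$$\Phi(x)=\|E^{\mathsf T}x-t\|^2/k^2.$$
Algorithm 1 computes a stable near-minimizer of $\Phi$ and then rounds it.

> **Algorithm 1: Stable Relaxation and Rounding**
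>
> **Input:** a pool $P$, an accuracy $\varepsilon$, and a variant (a), (b) or (c), fixed in advance from $k,n,d,\varepsilon$.
>
> 1. Compute $x(P)\in\Delta_P$ by the chosen variant, as described below.
> 2. Return a sample from the maximum-entropy distribution on $k$-subsets with marginals $x(P)$.

**Entropic Regularization.** Variant (a) sets
$$x(P)=\arg\min_{x\in\Delta_P}\ \tfrac12\|E^{\mathsf T}x-t\|^2+\tau\sum_i x_i\ln x_i,\qquad \tau=\frac{\varepsilon k}{4\ln(n/k)}.\tag{3}$$

**Noisy Frank–Wolfe.** Variants (b) and (c) start from $y_0=0\in\mathbb R^d$ and run $T=\lfloor64/\varepsilon\rfloor$ steps. At step $j=0,\dots,T-1$, let $x^{(j)}$ indicate the $k$ largest entries of $E(t/k-y_j)$, with ties broken by identifier. Then set
$$y_{j+1}=(1-\gamma_j)y_j+\gamma_jz_j,\qquad\gamma_j=\frac2{j+2}.$$
In variant (b), $z_j$ is Gaussian with mean $E^{\mathsf T}x^{(j)}/k$ and covariance $I/d$. In variant (c), $z_j$ is the embedding of a uniformly random passage selected by $x^{(j)}$.

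In both variants, $y_T=\sum_j\omega_jz_j$ for fixed convex weights $\omega_j$. We define $x(P)=\mathbb E\sum_j\omega_jx^{(j)}$.

**Theorem 3.1 (Matching Upper Bound).** *Let $4/k\le\varepsilon\le1$ and $n\ge3k$. All three variants of Algorithm 1 are $\varepsilon$-accurate, and one of them has sensitivity at most*
$$16+16\min\Big\{\sqrt{\ln(n/k)/\varepsilon},\ \ 8\sqrt{d/\varepsilon},\ \ 64/\varepsilon\Big\}.$$

*Proof.* See Appendix C. The rounding step uses a theorem of Anari et al. (2026) and Cesari and Colomboni (2026), which is stated there.

**Corollary 3.2 (Optimal Sensitivity).** *Let $\theta\in[0,1)$, $4/k\le\varepsilon\le1$, $d\ge3$ and $n\ge3k$. The optimal sensitivity of an $\varepsilon$-accurate rule is*
$$\Theta\big(\sqrt{D/\varepsilon}\big),\qquad D=\min\{d,\ \ln(n/k),\ 1/\varepsilon\},$$
*with absolute implied constants.*

*Proof.* See Appendix C.

At the accuracy $\varepsilon=4/k$ of local maximizers, the optimum is $\Theta(\sqrt{k\ln(n/k)})$ whenever $\ln(n/k)\le\min\{d,k\}$. In this range, unlike for top-$k$ retrieval, the unavoidable effect of one edit grows with the size of the corpus.

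## 4 Hard Instances for Deterministic Rules

Algorithm 1 brings back the rounding step that (1) was designed to avoid. This raises two questions.

- **RQ1 (Existing Methods):** Can a deterministic method that works from similarity scores attain the bound of Corollary 3.2?
- **RQ2 (Arbitrary Methods):** Can any deterministic rule attain it?

### 4.1 Similarity-Based Rules

Call a deterministic rule *similarity-based* if the row positions it selects depend only on $EE^{\mathsf T}$ and $c$. With ties broken by position, this class contains Maximal Marginal Relevance, greedy determinantal selection, and exact optimization of CCBQP. The Frank–Wolfe iterates of Lu and Sidiropoulos (2026) also depend only on these data when started from the uniform or top-$k$ point.

**Theorem 4.1 (Overlapping Passages).** *Let $R$ be a similarity-based deterministic rule.*

1. *Suppose that $n\ge5k+2$, $d\ge5k+5$, and $R$ returns integral stationary points of (1) with $\lambda=2$. Then its sensitivity is at least $k/4$.*
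2. *Suppose that $n\ge k^2+1$, $d\ge k^2+k+1$, and $R$ is $\varepsilon$-accurate with $\varepsilon\ge4/k$. Then its sensitivity is at least $1/(4\varepsilon)$.*

*Proof.* See Appendix D.

The hard pool models one document cut into overlapping chunks, and the edit deletes the first or the last chunk. For $k=100$, the pool in part 1 has $502$ passages in dimension $505$. On this pool and its two deletions, the Frank–Wolfe method started as above either fails to return an integral stationary point or replaces at least $25$ results.

### 4.2 Arbitrary Deterministic Rules

A rule that inspects coordinates or identifiers escapes Theorem 4.1. On large enough instances, however, a stronger bound holds for every deterministic rule.

**Theorem 4.2 (Necessity of Randomness).** *Let $4/k\le\varepsilon\le1/1600$ and $r=\lfloor1/(1600\varepsilon)\rfloor$. If $n$ and $d$ are sufficiently large in terms of $k$ and $\varepsilon$, then every deterministic $\varepsilon$-accurate rule has sensitivity at least*
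$$\tfrac18\,k^{1-4/r}.$$

*Proof.* See Appendix E.

For a small fixed $\varepsilon$, randomized rules have sensitivity bounded independently of $k$, $n$ and $d$, while deterministic rules need $\Omega(k^{0.99})$. For $\varepsilon=O(1/\log k)$ the deterministic bound is $\Omega(k)$, which is optimal. Hence, for large $k$ and sufficiently large $n$ and $d$, every deterministic choice of integral local maximizers has linear sensitivity for all penalties $2\le\lambda\le k/\log k$.

## 5 Discussion

**Related Work.** Proposition 2.1 is an analogue of the local search bound of Cevallos et al. (2017) for max-sum diversification. The closest work on sensitivity is by McMeel and Yoshida (2020), who prove $\Omega(k)$ bounds for classes of greedy-type algorithms for submodular maximization. Theorem 2.2 applies to all rules for one specific quadratic objective, and it has a matching upper bound. Consistent dynamic algorithms (e.g., Balkanski et al., 2026) may depend on the sequence of edits, while a retrieval rule sees only the current pool. Zadicario and Milo (2026) study diversification under the different requirement of differential privacy.

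Several of our tools come from earlier work. The averaging step in Theorem 2.2 is the method of Assouad (1983). Kumabe and Yoshida (2023) obtain stable combinatorial algorithms from entropic regularization and rounding. Noisy Frank–Wolfe appears in private optimization (Talwar et al., 2014), and Ullah et al. (2021) use subsampling and Gaussian noise for stability in total variation. Yoshida and Zhou (2021) use Ramsey's theorem to prove an $\Omega(\log^*n)$ deterministic sensitivity bound for matching. To obtain a polynomial bound, Theorem 4.2 combines Ramsey's theorem with several independent shifts and a lattice isoperimetric inequality.

**Embedding Geometry.** Our hard pools are orthogonal to $q$, but they can be moved into a narrow cone around it. Replace each $e_i$ by
$$\sqrt{1-\alpha^2-\beta^2}\,q+\alpha e_i+\beta w_i,$$
where the $w_i$ are new orthonormal directions. This multiplies every loss by $\alpha^2$. The lower bounds for accuracy $\varepsilon$ therefore hold on the new pools for accuracy $\alpha^2\varepsilon$. Taking $\beta=0$ keeps the dimension unchanged, and taking $\beta>0$ removes near-duplicates.

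**Limitations.** The results are worst-case. The constants in Theorems 2.2, 3.1 and 4.2 are too large to be informative at $k\le100$, and Theorem 4.2 needs instances of Ramsey-number size. Algorithm 1 is accurate in expectation and need not return a stationary point. We make no claim about its running time. The optimal sensitivity remains open for randomized rules that must return local maximizers, and for arbitrary deterministic rules on instances of polynomial size.

## 6 Conclusion

We determined, up to absolute constants, the trade-off between accuracy and sensitivity for CCBQP retrieval at all losses from $4/k$ to $1$. No rule combines the accuracy of the relaxation's local maximizers with the constant sensitivity of top-$k$ retrieval. Convex relaxation with randomized rounding attains the optimal trade-off, and deterministic rules in general cannot.

## A Proof of Proposition 2.1

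Let $x$ be integral and stationary, and let $y$ indicate $S^*$. Since $f$ is quadratic and $\|y-x\|^2\le2k$,
$$f(y)-f(x)=\nabla f(x)^{\mathsf T}(y-x)+(1-\theta)\big(\lambda\|y-x\|^2-\|E^{\mathsf T}(y-x)\|^2\big)\le2(1-\theta)\lambda k.$$
This proves the first claim.

For the second, take $k$ copies of a unit vector $u\perp q$ and $k$ copies of $u'=u\cos\varphi+q\sin\varphi$. For $k\ge2$ we can choose $\varphi\in(0,\pi/2)$ so that
$$\langle u'-u,\ t-ku\rangle=\|t\|\sin\varphi+k(1-\cos\varphi)=2-1/k.$$
The gradient of $f$ is
$$\nabla_if(x)=2(1-\theta)\big(\lambda x_i+\langle e_i,\ t-E^{\mathsf T}x\rangle\big).\tag{4}$$
Select the $k$ copies of $u$. With $\lambda=2$, every selected coordinate has a strictly larger gradient than every unselected one, so this set is a local maximizer.

Switching to the copies of $u'$ decreases $\|v_S-t\|^2$ by $4k-2-k^2\|u'-u\|^2$. Finally, $\|u'-u\|^2\le2\sin^2\varphi\le8/\|t\|^2=O(k^{-2})$ for fixed $\theta>0$. ∎

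## B Proof of Theorem 2.2

We first describe a construction that is used again in Appendix E. Let $\varepsilon\ge4/k$ and $1\le r\le1/(1600\varepsilon)$, and set
$$A=\big\lceil9k\sqrt{\varepsilon/r}\big\rceil,\qquad M=rA,\qquad\kappa=\frac{A}{\sqrt2\,(k-M)}.$$
Since $k\sqrt{\varepsilon/r}\ge40k\varepsilon\ge1$, we have $A\le10k\sqrt{\varepsilon/r}$. Consequently,
$$9k\sqrt{\varepsilon r}\le M\le k/4,\qquad r\kappa^2\le\frac{M^2}{2(k-M)^2}\le\frac1{18}.\tag{5}$$

Take a unit vector $u_0$ and subspaces $V_1,\dots,V_r$, all orthogonal to each other and to $q$. Let $\Sigma_l$ be a finite set of unit vectors in $V_l$. The pool contains two kinds of passages.

- **Base passages.** For each $(g_1,\dots,g_r)\in\Sigma_1\times\dots\times\Sigma_r$, there are $k$ passages with embedding $\sqrt{1-r\kappa^2}\,u_0+\kappa\sum_lg_l$. We write $g_l(i)$ for the components of base passage $i$.
- **Steering passages.** For each class $l\in[r]$, there are $A$ passages with embeddings of the form $-(u_0+h)/\sqrt2$. Here $h\in V_l$ is a unit vector that may vary from passage to passage.

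**Lemma B.1.** *Suppose that there are $a_l\in\Sigma_l$ such that $\langle h,a_l\rangle\ge1-\varepsilon/2$ for every steering passage of class $l$. If $S$ is a random $k$-subset with expected loss at most $\varepsilon$, then*
$$\Gamma(S):=\sum_{\text{base }i\in S}\ \sum_{l=1}^r\langle g_l(i),a_l\rangle\quad\text{satisfies}\quad\mathbb E\,\Gamma(S)\ge rk/2.$$

*Proof.* All embeddings are orthogonal to $t$, so $k^2\operatorname{loss}(S)=\|v_S\|^2-\|v_{S^*}\|^2$.

Consider the set of all $M$ steering passages together with $k-M$ base passages of type $(a_1,\dots,a_r)$. By (5), the $u_0$-coordinate of its sum is
$$H=(k-M)\sqrt{1-r\kappa^2}-M/\sqrt2\ \ge\ k/2.$$
The remaining component is $\frac1{\sqrt2}\sum(a_l-h)$, summed over the steering passages. Since $\|a_l-h\|^2\le\varepsilon$, its squared norm is at most $M^2\varepsilon/2$. Hence $\|v_{S^*}\|^2\le H^2+\varepsilon k^2$.

Now let $S$ omit $j$ steering passages, and let $z$ be the component of $v_S$ in $V_1\oplus\dots\oplus V_r$. The $u_0$-coordinate of $v_S$ is
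$$H+j\big(\sqrt{1-r\kappa^2}+1/\sqrt2\big)\ge H+j,$$
so its square is at least $H^2+kj$. Therefore
$$kj+\|z\|^2\le k^2\operatorname{loss}(S)+\varepsilon k^2.$$
Taking expectations gives $\mathbb Ej\le2\varepsilon k$ and $\mathbb E\|z\|\le k\sqrt{2\varepsilon}$.

Take the inner product of $z$ with $\sum_la_l$, which has norm $\sqrt r$. This yields
$$\sqrt2\,\kappa\,\Gamma(S)\ \ge\ (M-j)(1-\varepsilon/2)-\sqrt{2r}\,\|z\|.$$
Using $3\varepsilon\le\sqrt{\varepsilon r}$ and (5), we obtain
$$\frac A{k-M}\,\mathbb E\,\Gamma(S)\ \ge\ M-3\varepsilon k-2k\sqrt{\varepsilon r}\ \ge\ M-3k\sqrt{\varepsilon r}\ \ge\ \frac{2M}3.$$
Thus $\mathbb E\,\Gamma(S)\ge\frac23r(k-M)\ge rk/2$. ∎

*Proof of Theorem 2.2.* Let $V_l$ be spanned by a unit vector $u_l$, and let $\Sigma_l=\{\pm u_l\}$. For $\sigma\in\{\pm1\}^r$, let $P_\sigma$ be the pool in which every steering passage of class $l$ has $h=\sigma_lu_l$. The base passages are common to all these pools, and the steering passages of class $l$ depend only on $\sigma_l$. Each pool has at most $(2^r+1)k$ passages, and the construction uses $r+2$ dimensions.

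Define
$$F_l(S)=\sum_{\text{base }i\in S}\langle g_l(i),u_l\rangle,$$
and let $\bar F_l(\sigma)$ be its mean under $R(P_\sigma)$. Lemma B.1 gives $\sum_l\sigma_l\bar F_l(\sigma)\ge rk/2$ for every $\sigma$. Hence, for some $l$, the average of $\sigma_l\bar F_l(\sigma)$ over $\sigma$ is at least $k/2$. Pairing sign vectors that differ only in coordinate $l$, we find such a pair $\sigma,\sigma'$ with
$$\bar F_l(\sigma)-\bar F_l(\sigma')\ge k.$$

Replacing one passage changes $F_l$ by at most $2$, so $W(R(P_\sigma),R(P_{\sigma'}))\ge k/2$. Both pools arise from $Q=P_\sigma\cap P_{\sigma'}$ by inserting $A$ passages. By the triangle inequality, one of these two insertions moves the output by at least $k/4$. Inserting the passages one at a time shows that the sensitivity is at least $k/(4A)\ge\frac1{40}\sqrt{r/\varepsilon}$. ∎

## C Proofs of Theorem 3.1 and Corollary 3.2

**Rounding.** Let $\operatorname{ME}(x)$ be the maximum-entropy distribution on $k$-subsets with marginals $x\in\Delta_P$. We use two known facts.

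1. The inclusion indicators under $\operatorname{ME}(x)$ have nonpositive pairwise covariances (Borcea et al., 2009).
2. For all $x,y\in\Delta_P$, the laws $\operatorname{ME}(x)$ and $\operatorname{ME}(y)$ have a coupling with $\mathbb E|S\triangle S'|\le16\|x-y\|_1$. Anari et al. (2026) constructed the coupling and analyzed it conditionally. Cesari and Colomboni (2026, Corollary 1.4) made the bound unconditional.

Let $C$ be the covariance matrix of $\operatorname{ME}(x)$. Its rows sum to zero, so the first fact gives $\sum_{i,j}|C_{ij}|=2\sum_ix_i(1-x_i)\le2k$. Therefore
$$\mathbb E\,\Phi(S)=\Phi(x)+k^{-2}\sum_{i,j}C_{ij}\langle e_i,e_j\rangle\le\Phi(x)+2/k.$$

Put $\Phi^*=\min_{\Delta_P}\Phi\le\Phi(S^*)$. Since $2/k\le\varepsilon/2$, the rule is $\varepsilon$-accurate provided that
$$\Phi(x(P))\le\Phi^*+\varepsilon/2.\tag{6}$$

In what follows, $P'$ is $P$ with one passage added. Vectors on $P$ are padded with a zero, which does not change $\operatorname{ME}(x)$. By the second fact, the sensitivity is at most $8\sup\|x(P)-x(P')\|_1$. It remains to verify (6) and bound this distance for each variant.

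**Variant (a).** On $\Delta_P$ we have $-k\ln(n/k)\le\sum_ix_i\ln x_i\le0$. Comparing (3) with a minimizer of $\Phi$ gives
$$\Phi(x(P))-\Phi^*\le2\tau\ln(n/k)/k=\varepsilon/2.$$

For $w\in\mathbb R^d$, let $B_P(w)$ maximize $\langle w,E^{\mathsf T}y\rangle-\tau\sum_iy_i\ln y_i$ over $y\in\Delta_P$. By the KKT conditions, its coordinates are
$$\min\{1,\ \rho\exp(\langle e_i,w\rangle/\tau)\}\tag{7}$$
for some normalizing constant $\rho>0$.

Write $x=x(P)$, $x'=x(P')$, $w=t-E^{\mathsf T}x$ and $w'=t-E^{\mathsf T}x'$. The optimality conditions for (3) say that $x=B_P(w)$ and $x'=B_{P'}(w')$. We compare both with $y=B_P(w')$.

On $P$, the vectors $y$ and $x'$ have the form (7) with the same $w'$, so one dominates the other coordinatewise. The sum of $x'$ over $P$ is at most $k$, so $x'\le y$ on $P$. Thus $\|y-x'\|_1$ is twice the new coordinate of $x'$, and is at most $2$.

Put $z=E^{\mathsf T}(y-x)$ and $\eta=E^{\mathsf T}(y-x')$. Then $\|\eta\|\le2$ and $w'-w=\eta-z$. Adding the first-order optimality inequalities for $x=B_P(w)$ and $y=B_P(w')$ gives
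$$\tau\sum_{i\in P}(y_i-x_i)\ln\frac{y_i}{x_i}\ \le\ \langle w'-w,z\rangle=\langle\eta-z,z\rangle\ \le\ \frac{\|\eta\|^2}4\ \le\ 1.$$
By Pinsker's inequality for $x/k$ and $y/k$, applied in both directions, the left side is at least $\tau\|y-x\|_1^2/k$. Hence
$$\|x-x'\|_1\le2+\sqrt{k/\tau}=2+2\sqrt{\ln(n/k)/\varepsilon}.$$

**Variants (b) and (c).** Let $\phi(y)=\|y-t/k\|^2$, so that $\Phi(x)=\phi(E^{\mathsf T}x/k)$. In both variants $\mathbb E\|z_j\|^2\le2$. By convexity $\mathbb E\|y_j\|^2\le2$, and so $\mathbb E\|z_j-y_j\|^2\le8$.

Conditionally on the past, $z_j$ has mean $E^{\mathsf T}x^{(j)}/k$. This point minimizes $\langle\nabla\phi(y_j),\cdot\rangle$ over $E^{\mathsf T}\Delta_P/k$. Convexity of $\phi$ then gives
$$\mathbb E\langle\nabla\phi(y_j),z_j-y_j\rangle\le\Phi^*-\mathbb E\phi(y_j).$$
Thus $\delta_j=\mathbb E\phi(y_j)-\Phi^*$ satisfies the usual Frank–Wolfe recursion (Jaggi, 2013),
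$$\delta_{j+1}\le(1-\gamma_j)\delta_j+8\gamma_j^2.$$
Since $\gamma_0=1$, induction yields $\delta_j\le32/(j+2)$ for $j\ge1$. As $E^{\mathsf T}x(P)/k=\mathbb Ey_T$, Jensen's inequality proves (6).

For stability, fix a sequence $(z_0,\dots,z_{T-1})$. It determines every $y_j$, and the corresponding top-$k$ sets in $P$ and $P'$ differ by at most one replacement. So the two vectors $\sum_j\omega_jx^{(j)}$ are within $\ell_1$-distance $2$. The $\ell_1$-diameter of $\Delta_{P'}$ is at most $2k$, and therefore
$$\|x(P)-x(P')\|_1\le2+2k\cdot\mathrm{TV},$$
where $\mathrm{TV}$ is the total variation distance between the laws of the sequence under $P$ and $P'$.

In variant (b), given a common past, the two Gaussian means are within distance $2/k$. Each step thus contributes at most $2d/k^2$ to the relative entropy. The chain rule and Pinsker's inequality give $\mathrm{TV}\le\sqrt{dT}/k$, so the $\ell_1$-distance is at most $2+16\sqrt{d/\varepsilon}$.

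In variant (c), given a common past, the two samples can be coupled to differ with probability at most $1/k$. Then $\mathrm{TV}\le T/k$, and the $\ell_1$-distance is at most $2+128/\varepsilon$.

Multiplying the three bounds by $8$ proves Theorem 3.1. ∎

*Proof of Corollary 3.2.* Since $D/\varepsilon\ge1$, the upper bound follows from Theorem 3.1.

If $\varepsilon\le1/1600$, apply Theorem 2.2 with
$$r=\big\lfloor\min\{d-2,\ \log_2(n/k-1),\ 1/(1600\varepsilon)\}\big\rfloor\ge1.$$
Because $d-2\ge d/3$ and $\log_2(n/k-1)\ge\frac12\ln(n/k)$, we have $r\ge D/3200$.

If $\varepsilon>1/1600$, then $\sqrt{D/\varepsilon}<1600$, so a constant lower bound suffices. In a pool of $k+1$ passages, some passage is selected with probability at least $k/(k+1)$. Deleting it moves the output by at least $1/2$. ∎

## D Proof of Theorem 4.1

Let $u_1,\dots,u_{N+b}$ be orthonormal and orthogonal to $q$. Define
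$$e_i=(u_i+\dots+u_{i+b-1})/\sqrt b,\qquad i=1,\dots,N+1.$$
Then $c=0$ and $\langle e_i,e_j\rangle=\max\{0,\,1-|i-j|/b\}$.

The pools $P^-=\{1,\dots,N\}$ and $P^+=\{2,\dots,N+1\}$ have the same Gram matrix. So if $R(P^-)=S$, then $R(P^+)=S+1$. Let $p$ be the number of maximal runs of consecutive integers in $S$, so that $|S\setminus(S+1)|=p$. Each of $P^-$ and $P^+$ is one deletion away from $\{1,\dots,N+1\}$. Hence one of these deletions replaces at least $p/2$ passages.

**Part 1.** Take $b=3$ and $N=5k+1$. At most $5k$ indices lie within distance $2$ of $S$. Thus some $j\in P^-\setminus S$ has $\langle e_j,v_S\rangle=0$, and (4) gives $\nabla_jf=0$.

Suppose that $i-1,i,i+1\in S$. Then $\langle e_i,v_S\rangle\ge7/3$, and (4) with $\lambda=2$ gives $\nabla_if<0$. Moving weight from $i$ to $j$ is then a feasible ascent direction, which contradicts stationarity. So every run has length at most $2$, and $p/2\ge k/4$.

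**Part 2.** Take $b=k$ and $N=k^2$. The pool $P^-$ contains $k$ orthogonal passages, so accuracy implies $\|v_S\|^2\le k+\varepsilon k^2\le\frac54\varepsilon k^2$.

The sum over a run of length $L\le k$ has squared norm
$$L^2-\frac{L^3-L}{3k}\ge\frac23L^2.$$
All inner products are nonnegative and the run lengths add up to $k$. The Cauchy–Schwarz inequality therefore gives $\|v_S\|^2\ge2k^2/(3p)$. Hence $p/2\ge4/(15\varepsilon)\ge1/(4\varepsilon)$. ∎

## E Proof of Theorem 4.2

Let $R$ be deterministic and $\varepsilon$-accurate, with sensitivity $s$.

**Step 1: The pools.** Take $A$ from Appendix B, and put $b=\lceil2A/\varepsilon\rceil$ and $K=A+b-1$. Let each $V_l$ be a copy of $\mathbb R^N$, where $N$ is chosen in Step 2. For a $b$-subset $Y\subseteq[N]$, let $u_l(Y)\in V_l$ be its indicator vector divided by $\sqrt b$. Let $\Sigma_l$ consist of all these vectors. A base passage $i$ is then described by sets $Y_1(i),\dots,Y_r(i)$.

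Given $X\subseteq[N]$ of size $rK$, split it into $r$ consecutive blocks
$$X_l=\{x_{l,1}<\dots<x_{l,K}\}.$$
Block $l$ has $A$ *windows* $\{x_{l,j},\dots,x_{l,j+b-1}\}$, for $j=1,\dots,A$. The pool $P_X$ contains all base passages. For each window $U$ of block $l$, it also contains a steering passage with $h=u_l(U)$, whose identifier depends only on $(l,U)$.

The *profile* of a base passage $i$ relative to $X$ is the vector $m\in\{0,\dots,K\}^r$ with
$$m_l=\max\{j:x_{l,j}\in Y_l(i)\},$$
where $m_l=0$ if $Y_l(i)\cap X_l=\emptyset$. Let $J_i=\{l:m_l\ge1\}$ be its support.

Let $a_l$ be the vector of the first window of $X_l$. Every window $U$ of that block has $\langle u_l(U),a_l\rangle\ge1-A/b\ge1-\varepsilon/2$, so Lemma B.1 applies. Moreover, $\langle g_l(i),a_l\rangle$ is at most $1$, and it vanishes when $l\notin J_i$. Therefore
$$\sum_{\text{base }i\in R(P_X)}|J_i|\ \ge\ rk/2.\tag{8}$$

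**Step 2: A common histogram.** Let $\mu_X(m)$ count the base passages of $R(P_X)$ with profile $m$. There are at most $(k+1)^{(K+1)^r}$ possible histograms $\mu_X$, and this bound does not depend on $N$.

Color each $rK$-subset $X\subseteq[N]$ by $\mu_X$. By the theorem of Ramsey (1930), if $N$ is large enough in terms of $k$ and $\varepsilon$, there is a set $Z\subseteq[N]$ of size $r(K+kb+1)$ whose $rK$-subsets all have the same histogram $\mu$. This choice of $N$ determines how large $n$ and $d$ must be. We extend $\mu$ by zero to $\mathbb Z^r$.

Split $Z$ into $r$ consecutive groups of equal size. Let $X$ consist of the first $K$ elements of each group, and put $S=R(P_X)$.

**Step 3: Shifting one block.** Fix $l$. The sets $Y_l(i)$ for base passages $i\in S$ cover at most $kb$ integers. So one of the last $kb+1$ elements of group $l$, say $x^*$, lies in none of them.

Form $X'$ from $X$ by removing $x_{l,1}$ and adding $x^*$. Block $l$ loses its first window and gains a new last window. Thus $P_{X'}$ arises from $P_X$ by one deletion and one insertion, and $S'=R(P_{X'})$ satisfies $|S'\setminus S|\le2s$.

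Let $\mathbf 1_l$ be the $l$-th coordinate vector of $\mathbb Z^r$. Suppose that a base passage $i\in S\cap S'$ has profile $m$ relative to $X'$, with $m_l\ge1$. Since $x^*\notin Y_l(i)$, its profile relative to $X$ is $m+\mathbf 1_l$. Hence at most $\mu(m+\mathbf 1_l)$ of the $\mu(m)$ base passages of $S'$ with profile $m$ belong to $S$.

Summing over $m$, and then over $l$, gives
$$2sr\ \ge\ \sum_{l=1}^r\ \sum_{m:\,m_l\ge1}\big(\mu(m)-\mu(m+\mathbf 1_l)\big)_+.\tag{9}$$

**Step 4: Isoperimetry.** For nonempty $J\subseteq[r]$ and an integer $\nu\ge1$, let $\Omega_{J,\nu}$ be the set of profiles $m$ with support $J$ and $\mu(m)\ge\nu$. We regard it as a subset of $\mathbb Z^J$. It has at most $k$ points.

If $m$ has support $J$ and $l\in J$, then the summand in (9) counts the levels $\nu$ for which $m\in\Omega_{J,\nu}$ and $m+\mathbf 1_l\notin\Omega_{J,\nu}$. Every line in direction $l$ that meets $\Omega_{J,\nu}$ contains such a point $m$. Writing $\pi_l$ for the projection that deletes coordinate $l$, we get
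$$2sr\ \ge\ \sum_{J,\nu}\ \sum_{l\in J}|\pi_l\Omega_{J,\nu}|.$$

For a finite nonempty $\Omega\subseteq\mathbb Z^J$, the inequality of Loomis and Whitney (1949) states that $\prod_{l\in J}|\pi_l\Omega|\ge|\Omega|^{|J|-1}$. If also $|\Omega|\le k$, the arithmetic–geometric mean inequality gives
$$\sum_{l\in J}|\pi_l\Omega|\ \ge\ |J|\,|\Omega|^{1-1/|J|}\ \ge\ |J|\,|\Omega|\,k^{-1/|J|}.$$

The sum $\sum_\nu|\Omega_{J,\nu}|$ is the number of base passages $i\in S$ with $J_i=J$. Passages with $|J_i|<r/4$ contribute at most $rk/4$ to (8), so the others contribute at least $rk/4$. Keeping only these others,
$$2sr\ \ge\sum_{\substack{\text{base }i\in S\\|J_i|\ge r/4}}|J_i|\,k^{-1/|J_i|}\ \ge\ \frac{rk}4\,k^{-4/r}.$$
Hence $s\ge\frac18k^{1-4/r}$. ∎
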